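# Length-Independent Gradients in Quantum Recurrent Neural Networks with Shared Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing et al. recently argued that sharing parameters across the $T$ time steps of a quantum recurrent neural network keeps the gradient variance above $1/\mathrm{poly}(T)$. Here we replace the inverse polynomial by a constant. For an arbitrary recurrent block driven by i.i.d., hidden Markov or periodic inputs, we prove a zero–one law. Along each residue class of $T$ modulo a fixed period, the mean-square gradient either converges to a positive limit at almost every initialization or decays exponentially at almost every initialization. For almost every choice of the fixed gates, the first alternative holds for all parameters and all residues. The variance is then $\Omega(1)$, and this order is optimal. For blocks made of general two-qubit gates, we give an explicit lower bound that holds for every input sequence and depends on neither $T$ nor the number of qubits. Some hypothesis on the block is necessary: we exhibit a shared-parameter network whose gradient variance decays exponentially.

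## Introduction

A variational quantum circuit has a barren plateau (BP) when its gradients at a random initialization are exponentially small [1,2]. A quantum recurrent neural network (QRNN) [3–5] reads a sequence one element at a time, so its gradients can vanish with the sequence length $T$ as well as with the register size $m$.

Xing et al. [6] studied the dependence on $T$. They showed that, with independent blocks, the gradient variance of an early parameter decays exponentially. Their main result, Theorem 2, states that a parameter shared by all time steps has variance $\Omega(T^2/\mathrm{poly}(T))$.

That result leaves three issues open. The degree of the polynomial and the dependence on $m$ are unspecified. The variance can come from a vanishing fraction of initializations. Finally, the derivation drops the cross terms of a trigonometric expansion and treats its coefficients as constants, and we will see that the bound fails for some blocks.

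Earlier, Volkoff and Coles [7] obtained large gradients from correlated parameters in particular circuits. Lower bounds for local observables are known for shallow circuits [8] and isometric tensor networks [9]. Bounds independent of depth are known in the presence of non-unital noise, feedforward or resets [10–12]. The proofs in Refs. [8–12] draw the gates of different layers independently. With sharing, the hidden state depends on the same angles as the block that reads it, and the gradient is a sum of $T$ correlated terms that may cancel. Periodicity and parameter estimation have also been studied for irreducible quantum processes [13,14]. We assume neither irreducibility nor fading memory.

In this work we classify the large-$T$ behavior of the gradient for every shared block (Theorem 1). We deduce a constant lower bound for almost every block (Theorem 2). We then make the constant explicit, and independent of $m$ and of the data, for blocks of two-qubit gates (Theorem 3). All proofs are in the Supplementary Information.

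## Results

### A. Architecture and input model

We use the architecture of Refs. [5,6], with a *Storer* and a *Loader* of $m$ qubits each. Every time step applies the same block

$$W(\theta)=Q_\xi R_\xi(\theta_\xi)\cdots Q_1R_1(\theta_1)Q_0,\qquad R_\nu(\theta_\nu)=e^{-i\theta_\nu\sigma_\nu/2}.\tag{1}$$

The $Q_\nu$ are fixed unitaries, the $\sigma_\nu$ are non-identity Pauli strings, and $\theta$ is uniform on the torus $\mathcal P=(\mathbb R/2\pi\mathbb Z)^\xi$. From an arbitrary initial state $\rho_{h_0}$, the hidden state and the output are

$$\rho_{h_t}=\mathrm{Tr}_L\big[W(\rho_{h_{t-1}}\otimes\rho_{x_t})W^\dagger\big],\qquad C_T=\mathrm{Tr}\big[(\mathbb I\otimes O)\,W(\rho_{h_{T-1}}\otimes\rho_{x_T})W^\dagger\big].\tag{2}$$

Here $\rho_{x_t}$ encodes the input $x_t$, and $O$ is an observable on the Loader.

A *finite-state source* generates the inputs by

$$s_t=f(s_{t-1},\zeta_t),\qquad x_t=f'(s_{t-1},\zeta_t),\tag{3}$$

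where $s_t$ lies in a finite set $S$, the state $s_0$ is fixed, and the $\zeta_t$ are i.i.d. with any law. This covers i.i.d. data and hidden Markov models with finitely many hidden states. It also covers deterministic, eventually periodic sequences, including the constant inputs in the examples of Ref. [6].

Fix a parameter $\theta_\nu$. By periodicity, $\partial_\nu C_T$ has mean zero over $\theta$. We define

$$G_T(\theta)=\mathbb E_x\big[(\partial_\nu C_T)^2\big],\qquad V_T=\mathbb E_\theta\,G_T=\mathbb E_x\mathrm{Var}_\theta[\partial_\nu C_T].\tag{4}$$

For deterministic inputs, $V_T$ is the variance considered in Ref. [6]. The *influence* of $\theta_\nu$ is

$$I_T=\mathbb E_{x,\theta,\theta'}\big[(C_T(\theta)-C_T(\theta'))^2\big],\tag{5}$$

where $\theta'$ is obtained from $\theta$ by resampling $\theta_\nu$.

### B. Classification of gradients under parameter sharing

Three examples show the possible behaviors. Take $m=2$, leave one Storer qubit idle, and prepare all qubits in $|0\rangle$. The block applies $R_Y(\theta)$ to the active Storer qubit, followed by a CNOT onto the first Loader qubit. We measure $O=|0\rangle\langle0|$ on that Loader qubit.

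The block ends with a fixed gate between the active Storer qubit and the second Loader qubit. In each example this gate keeps the Storer state diagonal and maps its polarization $y$ to $\alpha y+\beta$. Hence

$$C_T=\tfrac12(1+y_T),\qquad y_1=\cos\theta,\qquad y_{T+1}=(\alpha y_T+\beta)\cos\theta.\tag{6}$$

In the first example the fixed gate is $\sqrt{\mathrm{SWAP}}$, so $\alpha=\beta=1/2$. Then $y_T\to\cos\theta/(2-\cos\theta)$ uniformly, together with its derivative. This gives

$$G_T(\theta)\to\frac{\sin^2\theta}{(2-\cos\theta)^4},\qquad V_T\to\frac1{9\sqrt3}.\tag{7}$$

In the second example the fixed gate is the identity, so $y_T=\cos^T\theta$. This is the QRNN solved in Ref. [6], with $V_T\sim\sqrt T/(8\sqrt\pi)$. Although the variance grows, the gradient is exponentially small at every fixed $\theta$.

In the third example the fixed gate is $R_Y(\pi/3)$ on the Storer qubit followed by a CNOT onto the second Loader qubit. Now $\alpha=1/2$ and $\beta=0$, so

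$$y_T=2^{1-T}\cos^T\theta,\qquad V_T\sim4^{1-T}\frac{\sqrt T}{8\sqrt\pi}.\tag{8}$$

Theorem 2 of Ref. [6] therefore needs a hypothesis. The monomial $\cos^T\theta$ has the form required there, but its coefficient is exponentially small.

The following theorem shows that these examples represent all possibilities.

**Theorem 1.** *Fix any block (1), parameter $\theta_\nu$, observable, initial state and finite-state source. There are an integer $p\ge1$, an open set $\mathcal P_{\rm reg}\subset\mathcal P$ of full measure, and continuous functions $g_0,\dots,g_{p-1}$ on $\mathcal P_{\rm reg}$ such that*

$$G_T(\theta)=g_{T\bmod p}(\theta)+\mathcal O(e^{-\gamma T}).\tag{9}$$

*The rate $\gamma>0$ and the implied constant are uniform on compact subsets of $\mathcal P_{\rm reg}$. If $I_T\to0$ along $T\equiv j\pmod p$, then $g_j\equiv0$. Otherwise $g_j>0$ almost everywhere.*

*Moreover, exactly one of the following holds.*

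*(I) Some $g_j$ is nonzero. For each such $j$,*

$$\liminf_{T\to\infty,\ T\equiv j}V_T\ \ge\ \mathbb E_\theta\,g_j\ >\ 0.\tag{10}$$

*For every $\delta>0$ there are also $c>0$ and $T_0$ such that, with probability at least $1-\delta$ over $\theta$, we have $c\le G_T(\theta)\le1/c$ for all $T\ge T_0$ with $T\equiv j$.*

*(II) All $g_j$ vanish, but there are constants $c,\kappa,b>0$ such that $\max_{T\le t\le T+b}V_t\ge cT^{-\kappa}$ for all $T$.*

*(III) $\max_\theta G_T(\theta)$ decays exponentially in $T$.*

A shared parameter that keeps any influence on the output thus has a gradient of order one at almost every initialization. Polynomial growth and polynomial decay of $G_T$ both occur only on a null set. In class (II) a polynomial variance bound holds even though almost every gradient is exponentially small.

### C. Absence of BPs in the sequence length for generic blocks

The second and third examples rely on special fixed gates. By treating the $Q_\nu$ as further variables in the zero–one law, we show that such gates form a null set.

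**Theorem 2.** *Suppose that $O$ is not a multiple of the identity and that the inputs are pure states from a finite-state source. Fix any Pauli strings $\sigma_1,\dots,\sigma_\xi$ and any initial state. For Haar-almost every $(Q_0,\dots,Q_\xi)$, every parameter $\theta_\nu$ satisfies*

$$V_T\in\Omega(1),\qquad\text{and}\qquad G_T(\theta)\in\Theta(1)\ \text{ for almost every }\theta,\tag{11}$$

*as $T\to\infty$ through all integers.*

No growing function can replace $\Omega(1)$ here. For $\xi=1$ there is an open set of blocks on which $V_T$ is bounded (Sec. D of the Supplementary Information).

### D. Explicit bounds for arbitrary input sequences

The constants in Theorems 1 and 2 depend on the block, and hence on $m$. We now remove this dependence. Let the block be any arrangement of general two-qubit gates

$$(U_1\otimes U_2)\,R_{XX}R_{YY}R_{ZZ}\,(U_3\otimes U_4),\qquad U_i=R_ZR_YR_Z.\tag{12}$$

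Each gate has fifteen angles of its own, shared across time. We call the $U_i$ *Euler triples* and the three middle angles *entangling angles*. Let $O=Z$ on one Loader qubit, and let the inputs be encoded in pure product states.

Declare each gate of the block either *straight* or *crossed*, and follow a freshly loaded qubit through the circuit, changing wires at crossed gates. If this path ends at the measured qubit at step $T$, we call it a *route*. We write $\ell$ for its number of gate encounters and $k$ for the number of time steps it spans.

A parameter *lies on* the route if it is an entangling angle of an encountered gate or an Euler angle on the path. We exclude the very first and very last $R_Z$, which can be redundant. Apart from such boundary rotations, every parameter in the backward light cone of the measurement lies on some route once $T$ is large enough. The length $\ell$ is analogous to the feedforward distance that Deshpande et al. [11] use for independent gates.

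**Theorem 3.** *Let $\theta_\nu$ lie on a route with $\ell$ encounters spanning $k$ steps, and put $N=3\ell+9$. The following hold for every $m$, every initial state and every $T\ge k$.*

*(i) For every input sequence,*

$$\mathrm{Var}_\theta[\partial_\nu C_T]\ \ge\ \tfrac14(2\pi N)^{-N}.\tag{13}$$

*(ii) If the inputs are independent and each $\mathbb E\rho_{x_t}$ is maximally mixed, then*

$$V_T\ \ge\ (2k+1)^{-N}.\tag{14}$$

*(iii) For every finite-state source, all the limits $g_j$ in Theorem 1 are positive almost everywhere.*

For example, suppose that the block has $L$ layers and that its first layer pairs each Storer qubit with a Loader qubit. Every gate in the light cone of the measurement within the last step is then on a route with $k=1$ and $\ell\le L$. The bound (13) is constant for constant $L$, and it is $1/\mathrm{poly}(m)$ for $L=\mathcal O(\log m/\log\log m)$. For fair bits or uniformly distributed $R_Y$ encoding angles, Eq. (14) gives $3^{-3L-9}$, which is $1/\mathrm{poly}(m)$ up to logarithmic depth. These bounds hold however fast $T$ grows with $m$.

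## Discussion

For generic blocks, and for blocks of general two-qubit gates, long sequences cause no decay of the gradient of a shared parameter. This supports the design principle of Ref. [6] in a stronger form. The classification also shows that the variance alone can mislead. The second example has the largest variance of the three at large $T$, yet only the first has a non-vanishing gradient at a typical initialization.

Our constants are not optimized. We have not proved an inverse-polynomial bound at logarithmic depth for worst-case inputs. A gradient of order one also does not imply sensitivity to remote inputs or convergence of training.

## Methods

*Readable memory.* A QRNN may preserve quantum information indefinitely and rotate it by an angle that depends on $\theta$. The derivative of the hidden state then grows with $T$. However, information that is never disturbed cannot reach the Loader. We use this to show that the readable part of the permanent memory is a finite classical label, which the dynamics can only permute. To isolate the permanent memory we choose an input word that erases as much as possible. This device comes from the theory of random walks on compact semigroups [15].

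*Spectral rigidity.* A permutation cannot change continuously with $\theta$. We turn this into the statement that a two-copy transfer matrix has constant peripheral spectrum near the diagonal. The limit $T\to\infty$ then commutes with differentiation and is a quotient of analytic functions, which gives the zero–one law.

*Decoupled routes.* When the entangling parts of the gates on a route are close to the identity or to SWAP, a fresh qubit reaches the measurement almost undisturbed. The output is then nearly independent of the hidden state, so the dependence of that state on $\theta$ cannot cancel the signal.

---

# Supplementary Information

Section A fixes notation. Sections B and C prove Theorem 1, Section D proves Theorem 2, and Section E proves Theorem 3.

## Section A. Preliminaries

### 1. Analytic functions

In Sections A and B, the space $\mathcal P$ may be either the torus of angles or its product with the unitary groups containing the $Q_\nu$, with Haar measure. Both are connected real-analytic manifolds. On such a manifold, an analytic function either vanishes identically or has a null zero set. The same holds for a quotient of two globally analytic functions, which we call *meromorphic*.

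### 2. Peripheral spectrum

An eigenvalue is *peripheral* if it has modulus one. Eigenvalues are counted with algebraic multiplicity. A matrix with bounded powers has its spectrum in the closed unit disc, and its peripheral eigenvalues are semisimple. We use the following known result.

**Structure theorem** ([16], Theorem 8 and its proof). *Let $\Phi$ be a channel on a finite-dimensional space $\mathcal H$, and let $\mathcal E$ be its spectral projection onto the peripheral eigenvalues. Then $\Phi^{k_i}\to\mathcal E$ for some sequence $k_i\to\infty$. There are a decomposition $\mathcal H=\mathcal H_0\oplus\bigoplus_\alpha\mathcal H_{\alpha,1}\otimes\mathcal H_{\alpha,2}$ and states $\omega_\alpha$ on $\mathcal H_{\alpha,2}$ such that the range of $\mathcal E$ consists of all operators $\bigoplus_\alpha X_\alpha\otimes\omega_\alpha$. On this range, $\Phi$ permutes the $X_\alpha$ and conjugates them by unitaries.*

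### 3. Reduction to independent letters

Adjoin the state of the source to the Storer. The enlarged memory $\mathcal H$ has dimension $n=|S|2^m$ and starts in $\rho_0=|s_0\rangle\langle s_0|\otimes\rho_{h_0}$.

Each $\zeta_t$ determines a *letter* $a=(f_s,\rho_s)_{s\in S}$, which lists the next source state and the encoded input for each current state $s$. The letters are i.i.d. points of a compact space. We take the support of their law as the alphabet. A letter acts by the channel

$$\mathcal N_a(Y)=\sum_{s\in S}|f_s\rangle\langle f_s|\otimes W\big(\langle s|Y|s\rangle\otimes\rho_s\big)W^\dagger\tag{S1}$$

from $\mathcal H$ to $\mathcal H\otimes\mathcal H_L$. Its matrix entries are finite sums of products of a continuous function of $a$ and an analytic function of $\theta$. Averages over letters therefore preserve analyticity.

Put $\Phi_a=\mathrm{Tr}_L\circ\mathcal N_a$. For a nonempty word $w=a_1\cdots a_t$, define

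$$\Phi_w=\Phi_{a_t}\cdots\Phi_{a_1},\qquad\mathcal N_w=\mathcal N_{a_t}\Phi_{a_{t-1}}\cdots\Phi_{a_1},\qquad A_w=\mathcal N_w^\dagger(\mathbb I\otimes O).\tag{S2}$$

Then $C_T=\mathrm{Tr}[\rho_0A_w]$ for a random word $w$ of length $T$. Let $\mathcal V(\theta)$ be the real span of all the $A_w$. Since $\Phi_a^\dagger A_w=A_{aw}$, this space is invariant under every $\Phi_a^\dagger$.

## Section B. The Zero–One Law

### 1. Readable permanent memory is classical

**Lemma 1.** *Fix $\theta$. Suppose that $\Phi_u$ has the fewest peripheral eigenvalues among all nonempty words. Then every peripheral eigenvalue of $\Phi_u^\dagger$ on $\mathcal V(\theta)$ is an $n!$-th root of unity.*

*Proof.* Apply the structure theorem to $\Phi_u$, and let $r$ be the rank of $\mathcal E$. Fix a word $w$.

The channel $\mathcal F=\mathcal E\Phi_w\mathcal E$ is the limit of $\Phi_u^{k_i}\Phi_w\Phi_u^{k_i}$. Each of these has at least $r$ peripheral eigenvalues, so $\mathcal F$ does too. Also, $\mathcal F$ vanishes on $\ker\mathcal E$ and maps into the $r$-dimensional range of $\mathcal E$. Its peripheral projection is therefore $\mathcal E$, and $\mathcal F^{l_i}\to\mathcal E$ for some $l_i\to\infty$. A limit point $\mathcal R$ of $\mathcal F^{l_i-1}\mathcal E$ is a channel satisfying

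$$\mathcal R\,\Phi_w\,\mathcal E=\mathcal E.\tag{S3}$$

Next we use the standard argument that there is no information without disturbance. Fix $\alpha$, and for $X$ acting on $\mathcal H_{\alpha,1}$ put $\mathcal J(X)=(\mathcal R\otimes\mathrm{id})\mathcal N_w(X\otimes\omega_\alpha)$. By Eq. (S3), $\mathrm{Tr}_L\mathcal J(X)=X\otimes\omega_\alpha$. In particular, the output of $\mathcal J$ is supported on $\mathcal H_{\alpha,1}\otimes\mathcal H_{\alpha,2}\otimes\mathcal H_L$.

For each spectral projector $\Pi$ of $O$, the map

$$X\mapsto\mathrm{Tr}_{\mathcal H_{\alpha,2}\otimes\mathcal H_L}\big[(\mathbb I\otimes\Pi)\mathcal J(X)\big]$$

is completely positive. These maps sum to the identity map, whose Choi matrix has rank one. Each is therefore a multiple of the identity map. Taking traces, and using that $\mathcal R$ preserves the trace, we obtain constants $c_{w,\alpha}$ with

$$\mathrm{Tr}\big[A_w(X\otimes\omega_\alpha)\big]=c_{w,\alpha}\mathrm{Tr}X.\tag{S4}$$

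There are at most $n$ indices $\alpha$, so $\Phi_u^{n!}$ preserves every $\mathrm{Tr}X_\alpha$ on the range of $\mathcal E$. Equation (S4) then gives

$$\mathcal E^\dagger(\Phi_u^\dagger)^{n!}A=\mathcal E^\dagger A$$

for all $A$ in the complex span of the $A_w$. If such an $A\ne0$ satisfies $\Phi_u^\dagger A=\lambda A$ with $|\lambda|=1$, then $\mathcal E^\dagger A=A$. Hence $\lambda^{n!}=1$. ∎

### 2. The regular set and the transfer matrix

From now on, let $r$ be the least number of peripheral eigenvalues of $\Phi_w(\theta)$ over all nonempty words and all $\theta$. Fix a word $u$ that attains it for some $\theta$, and put $p=n!\,|u|$.

Regard $\Phi_w$ as a real matrix acting on Hermitian operators, and let $B_w=\bigwedge^{r+1}\Phi_w$ be its exterior power. If $r=n^2$, set $B_w=0$. Since $\Phi_w$ has at least $r$ peripheral eigenvalues, the spectral radius of $B_w$ is the $(r+1)$-th largest eigenvalue modulus of $\Phi_w$. As $B_u$ is real, its spectral radius is below one exactly when $\det(\mathbb I-B_u\otimes B_u)\ne0$.

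Let $D=\max_\theta\dim\mathcal V(\theta)$. If $D=0$, then $C_T\equiv0$ and Theorem 1 is trivial. Otherwise choose words $w_1,\dots,w_D$ such that the Gram determinant $\Gamma(\theta)$ of the $A_{w_i}$ is not identically zero. Define

$$\mathcal P_{\rm reg}=\{\theta:\ \Gamma(\theta)\det(\mathbb I-B_u\otimes B_u)\ne0\}.\tag{S5}$$

Both factors are nonzero analytic functions, so this set is open and has full measure.

On $\mathcal P_{\rm reg}$ the $A_{w_i}$ form a basis of $\mathcal V(\theta)$. In this basis, let $\Psi_w$ be the matrix of $\Phi_w^\dagger$, let $v_a$ be the coordinate vector of $A_a$, and let $e$ be the row vector with entries $\mathrm{Tr}[\rho_0A_{w_i}]$. By Cramer's rule, all these entries are meromorphic with denominator $\Gamma$. For fixed $\theta$, the matrices $\Psi_w$ are bounded uniformly in $w$.

We have $C_T=e\,\Psi_{a_1}\cdots\Psi_{a_{T-1}}v_{a_T}$. For $\theta,\theta'\in\mathcal P_{\rm reg}$, with primes denoting evaluation at $\theta'$, independence of the letters gives

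$$K_T(\theta,\theta'):=\mathbb E_x[C_T(\theta)C_T(\theta')]=(e\otimes e')\,M^{T-1}\,\mathbb E[v_a\otimes v'_a],\qquad M(\theta,\theta')=\mathbb E[\Psi_a\otimes\Psi'_a].\tag{S6}$$

The transfer matrix $M$ has bounded powers.

**Lemma 2.** *For $\theta\in\mathcal P_{\rm reg}$, every peripheral eigenvalue of $M(\theta,\theta)$ is a $p$-th root of unity.*

*Proof.* Let $My=\lambda y$ with $y\ne0$ and $|\lambda|=1$. On the compact closure of $\{\mathbb I\}\cup\{\Psi_w\}$, consider $F(X)=(X\otimes X)y$. It satisfies $\mathbb E_aF(X\Psi_a)=\lambda F(X)$.

Let $X_0$ maximize the Euclidean norm of $F$. The maximum is positive, because $F(\mathbb I)=y$. Strict convexity forces $F(X_0\Psi_a)=\lambda F(X_0)$ for almost every letter, and by continuity for every letter. Each $X_0\Psi_a$ is again a maximizer, so induction gives $F(X_0\Psi_w)=\lambda^{|w|}F(X_0)$ for all words $w$.

By Lemma 1, $\Psi_u^{n!k}$ converges as $k\to\infty$. Hence $\lambda^{pk}$ converges, which forces $\lambda^p=1$. ∎

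**Lemma 3.** *There is a multiset $\Lambda$ with the following property. For every open ball $\mathcal U$ whose closure lies in $\mathcal P_{\rm reg}$, and all $\theta,\theta'\in\mathcal U$, the peripheral spectrum of $M(\theta,\theta')$ is $\Lambda$. Moreover, $\prod_{\lambda\in\Lambda}(z-\lambda)$ divides $\det(z-M)$ on all of $\mathcal P_{\rm reg}\times\mathcal P_{\rm reg}$.*

*Proof.* Fix $\mathcal U$ and $0<\eta<1$. Channels form a compact set, so $\|B_w(\theta)\|\le c_0$ for all $w$ and $\theta$, with some $c_0\ge1$. The spectral radius of $B_u$ is below one on the closure of $\mathcal U$. By compactness there is a $k$ with $\sup_{\mathcal U}\|B_u^k\|<\eta/c_0^2$.

The same bound holds for all words in a neighborhood of $u^k$, and this neighborhood has positive probability. Call a word *good* if it contains a member of this neighborhood as a consecutive subword. A random word of length $t$ is good with probability tending to one.

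Let $w$ be good. Then $\|B_w\|\le\eta$ throughout $\mathcal U$. At every point of $\mathcal U$, the channel $\Phi_w$ thus has exactly $r$ peripheral eigenvalues, and its other eigenvalues have modulus at most $\eta$. Lemma 1 applies to $w$. Every eigenvalue of $\Psi_w$ is therefore an $n!$-th root of unity or has modulus at most $\eta$.

Eigenvalues vary continuously and $\mathcal U$ is connected, so the multiplicity of each root of unity is constant on $\mathcal U$. Consequently,

$$|\mathrm{Tr}\Psi_w(\theta)-\mathrm{Tr}\Psi_w(\theta')|\le2D\eta\qquad(\theta,\theta'\in\mathcal U).\tag{S7}$$

For all words we have $|\mathrm{Tr}\Psi_w|\le D$. In addition,

$$\mathrm{Tr}\,M(\theta,\theta')^t=\mathbb E_{|w|=t}\big[\mathrm{Tr}\Psi_w(\theta)\,\mathrm{Tr}\Psi_w(\theta')\big].$$

Since $\eta$ was arbitrary, the values of $\mathrm{Tr}M^t$ at any two points of $\mathcal U\times\mathcal U$ differ by $o(1)$ as $t\to\infty$. For $|\lambda|=1$, the multiplicity of $\lambda$ in the spectrum of $M$ equals $\lim_{k\to\infty}k^{-1}\sum_{t=1}^k\lambda^{-t}\mathrm{Tr}M^t$. The peripheral spectrum is therefore a constant multiset $\Lambda_{\mathcal U}$ on $\mathcal U\times\mathcal U$.

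Divide $\det(z-M)$ by $\prod_{\lambda\in\Lambda_{\mathcal U}}(z-\lambda)$. The coefficients of the remainder are meromorphic on $\mathcal P\times\mathcal P$ and vanish on $\mathcal U\times\mathcal U$, so they vanish identically. This proves the divisibility claim. It also gives $\Lambda_{\mathcal U}\subset\Lambda_{\mathcal U'}$ for any other ball $\mathcal U'$, and symmetry gives equality. ∎

### 3. Convergence of the gradient

Write $\det(z-M)=q(z)\prod_{\lambda\in\Lambda}(z-\lambda)$. The polynomial $q$ is monic and real, with meromorphic coefficients. Call $(\theta,\theta')\in\mathcal P_{\rm reg}\times\mathcal P_{\rm reg}$ a *regular pair* if $q$ has no root on the unit circle. Regular pairs form an open set, which contains the diagonal by Lemma 3.

Let $\Lambda_0$ be the set of distinct elements of $\Lambda$, and put $q_\lambda(z)=q(z)\prod_{\mu\in\Lambda_0\setminus\{\lambda\}}(z-\mu)$. Peripheral eigenvalues are semisimple, so at a regular pair the spectral projection of $M$ at $\lambda$ is $q_\lambda(M)/q_\lambda(\lambda)$. Thus

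$$M^{T-1}=\sum_{\lambda\in\Lambda_0}\lambda^{T-1}\frac{q_\lambda(M)}{q_\lambda(\lambda)}+\frac1{2\pi i}\oint_{|z|=e^{-\gamma}}z^{T-1}(z-M)^{-1}dz,\tag{S8}$$

where $\gamma>0$ is chosen so that the circle encloses the roots of $q$. The same circle works for all nearby pairs. The integral and its derivatives in $(\theta,\theta')$ are therefore locally $\mathcal O(e^{-\gamma T})$.

By Lemma 2, the sum in Eq. (S8) depends only on $j=T\bmod p$. Substituting it for $M^{T-1}$ in Eq. (S6) defines a meromorphic function $K^{(j)}$ on $\mathcal P\times\mathcal P$, whose denominator is nonzero at regular pairs. Since $G_T(\theta)=\partial_\nu\partial'_\nu K_T|_{\theta'=\theta}$, Eq. (9) holds with

$$g_j(\theta)=\partial_\nu\partial'_\nu K^{(j)}(\theta,\theta')\big|_{\theta'=\theta}.\tag{S9}$$

This function is meromorphic, and it is continuous and non-negative on $\mathcal P_{\rm reg}$. It therefore vanishes identically or is positive almost everywhere.

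In the latter case, Fatou's lemma gives Eq. (10). For the last assertion of (I), choose a compact subset of $\{g_j>0\}$ of measure at least $1-\delta$, and apply Eq. (9) uniformly on it.

### 4. The influence criterion

The pairs $(\theta,\theta')$ that differ only in coordinate $\nu$ form a connected analytic manifold $\mathcal Z$. Let $z_i$ be the roots of $q$. They lie in the closed unit disc and $q$ is real, so a pair in $\mathcal P_{\rm reg}\times\mathcal P_{\rm reg}$ is regular exactly when $\prod_{i,l}(1-z_iz_l)\ne0$. This product is meromorphic and is nonzero on the diagonal. Almost every pair in $\mathcal Z$ is therefore regular.

At a regular pair, along $T\equiv j$,

$$\mathbb E_x\big[(C_T(\theta)-C_T(\theta'))^2\big]\to\mathcal I_j(\theta,\theta'):=K^{(j)}(\theta,\theta)+K^{(j)}(\theta',\theta')-2K^{(j)}(\theta,\theta').\tag{S10}$$

The function $\mathcal I_j$ is non-negative and meromorphic on $\mathcal Z$. By dominated convergence, $I_T\to\int_{\mathcal Z}\mathcal I_j$.

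Suppose that $g_j\equiv0$. Integrating $\partial_\nu C_T$ along short segments and using Eq. (9) shows that $\mathcal I_j=0$ on an open subset of $\mathcal Z$. Hence $\mathcal I_j=0$ almost everywhere, and $I_T\to0$.

Suppose instead that $g_j(\theta)>0$ for some $\theta$, and let $e_\nu$ be the $\nu$-th coordinate direction. Since $K^{(j)}$ is symmetric, Taylor expansion gives $\mathcal I_j(\theta,\theta+\epsilon e_\nu)=g_j(\theta)\epsilon^2+\mathcal O(\epsilon^3)$. Thus $\mathcal I_j>0$ on an open set, and the limit of $I_T$ is positive.

## Section C. Polynomial or Exponential Variance

Here $\mathcal P$ is the torus.

**Lemma 4.** *Either $\max_\theta G_T$ decays exponentially, or there are $c,\kappa,b>0$ such that $\max_{T\le t\le T+b}V_t\ge cT^{-\kappa}$ for all $T$.*

*Proof.* The memory state and its derivative evolve together under

$$\widetilde\Phi_a=\begin{pmatrix}\Phi_a&0\\ \partial_\nu\Phi_a&\Phi_a\end{pmatrix}.$$

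Hence $G_T$ is a fixed linear function of $\widetilde M^{T-1}$, where $\widetilde M=\mathbb E[\widetilde\Phi_a\otimes\widetilde\Phi_a]$. The entries of $\widetilde M$ are trigonometric polynomials, that is, Laurent polynomials in the $e^{i\theta_j}$. These form a unique factorization domain.

Over its field of fractions, the sequence $(G_T)_{T\ge1}$ has a minimal monic recurrence polynomial, of some degree $d$. By the Cayley–Hamilton theorem, it divides the characteristic polynomial of $\widetilde M$. By Gauss's lemma, its coefficients are trigonometric polynomials. If $d=0$, then $G_T\equiv0$. Otherwise let $\mathsf C(\theta)$ be its companion matrix.

If $\mathsf C(\theta)$ has spectral radius below one for all $\theta$, compactness gives uniform exponential decay of $G_T$. Assume therefore that its spectral radius is at least one somewhere.

The Hankel matrices $H_T=(G_{T+i+l})_{0\le i,l<d}$ satisfy $H_T=\mathsf C^{T-1}H_1$. The determinant $h=\det H_1$ is not identically zero, since a null vector of $H_1$ would give a shorter recurrence. From $h\,\mathsf C^{T-1}=H_T\,\mathrm{adj}(H_1)$ and $G_t\ge0$, we get

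$$\mathbb E_\theta\big[\,|h|\,\|\mathsf C^{T-1}\|\,\big]\le c_1\sum_{t=T}^{T+2d-2}V_t.\tag{S11}$$

The matrix $\mathsf C^{T-1}$ has degree $\mathcal O(T)$, and its maximal norm is at least one. By Bernstein's inequality, its norm is at least $1/2$ on some cube of side $\epsilon=c_2/T$. We may take $c_2$ as small as we like.

By analyticity and compactness, there is an integer $\kappa_0$ such that the largest derivative of $h$ of order at most $\kappa_0$ is bounded below in modulus, uniformly on the torus. Expand $h$ to order $\kappa_0$ at the center of the cube, and rescale to the unit cube. The Taylor polynomial has a coefficient of size at least $c_3\epsilon^{\kappa_0}$, and the remainder is $\mathcal O(\epsilon^{\kappa_0+1})$. By equivalence of norms on polynomials of degree at most $\kappa_0$, the integral of $|h|$ over the original cube is at least $c_4\epsilon^{\xi+\kappa_0}$.

Equation (S11) now gives the claim, with $\kappa=\xi+\kappa_0$ and $b=2d$. ∎

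Case (III) forces all $g_j$ to vanish and contradicts the bound in (II), so the three cases are mutually exclusive. By Lemma 4 they are exhaustive. This completes the proof of Theorem 1. ∎

## Section D. Generic Blocks

*Proof of Theorem 2.* We include $Q=(Q_0,\dots,Q_\xi)$ among the variables and bound the influence of $\theta_\nu$ from below. Let $\phi_\pm$ be unit eigenvectors of $O$ whose eigenvalues differ by $\delta>0$. Suppose first that the last input is $|0\cdots0\rangle$.

Let $X_1$ be the Pauli $X$ on the first Loader qubit. Choose a unitary $U$ with $\sigma_\nu=UX_1U^\dagger$. Choose a Loader unitary $U'$ that maps $|00\cdots0\rangle$ to $\phi_+$ and $|10\cdots0\rangle$ to $\phi_-$. Set $Q_{\nu-1}=U$ and $Q_\nu=(\mathbb I\otimes U')U^\dagger$. Set all other fixed gates to the identity and all other angles to zero. Then

$$W=\mathbb I\otimes U'e^{-i\theta_\nu X_1/2}.$$

The outputs at $\theta_\nu=0$ and $\theta'_\nu=\pi$ differ by $\delta$, whatever the two hidden states are. The last step depends continuously on $W$, uniformly in the hidden state. The outputs therefore differ by at least $\delta/2$ on an open set of triples $(Q,\theta,\theta')$. The measure $c>0$ of this set is independent of $T$ and of the earlier inputs.

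For any other pure last input, multiply $Q_0$ on the right by a Loader unitary that maps this input to $|0\cdots0\rangle$. This preserves Haar measure. Hence $I_T\ge c\delta^2/4$ for all $T$.

By Section B, every $g_j$ is positive at almost every $(Q,\theta)$. By Fubini's theorem, for almost every $Q$ we have $0<\liminf_TG_T\le\limsup_TG_T<\infty$ at almost every $\theta$. Fatou's lemma then gives $\liminf_TV_T>0$. Since there are finitely many $\nu$, the theorem follows. ∎

*Optimality.* Let $\xi=1$, $Q_0=U$ and $Q_1=\mathrm{SWAP}\cdot U^\dagger$, where SWAP exchanges the two registers. This block erases the hidden state for every $\theta$ and every input. For all nearby $(Q_0,Q_1)$, each step contracts traceless Hermitian Storer operators by at least a factor of two in trace norm.

Differentiating one occurrence of $\theta$ produces a traceless Hermitian perturbation of trace norm at most one. Summing over the occurrences gives $|\partial_\theta C_T|\le(1+\sum_{i\ge0}2^{-i})\|O\|$. Hence $V_T\le9\|O\|^2$ on an open set of blocks.

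## Section E. Blocks of Two-Qubit Gates

### 1. Routes

Cut the wires of one block into segments at the entangling parts of the gates, and join the end of each Storer wire to its beginning. A choice of straight and crossed gates defines an injective successor map on segments. Only Loader inputs lack a predecessor, and only Loader outputs lack a successor.

By injectivity, a route never repeats a segment. It therefore meets each Euler triple at most once and each gate at most twice.

Now take a segment from which the measurement can be reached. A shortest path from it to the measurement meets each gate at most once. Declare those gates accordingly, and declare all others straight. Tracing backward from the measurement passes through the chosen segment and never repeats, so it ends at a Loader input. Every segment in the backward light cone thus belongs to a route.

### 2. Exact control of the output

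Fix the route in Theorem 3. Let $J$ consist of the entangling angles of the encountered gates, together with the angles of the first and last Euler triples on the route. If $\theta_\nu$ is an entangling angle of a gate met twice, add the triple that follows the first encounter. The angles in $J$ occur at most $N=3\ell+9$ times along the route, so $|J|\le N$.

**Lemma 5.** *For any inputs and any values of the angles outside $J$, the angles in $J$ can be chosen so that the resulting point $\theta^*$ satisfies*

$$C_T(\theta^*)=1,\qquad C_T(\theta^*+\pi e_\nu)=-1.$$

*These values do not depend on the initial state. They are unchanged if any rotations of the unrolled circuit that are off the route are altered.*

*Proof.* Set the three entangling angles of each encountered gate to $0$ if it is straight and to $\pi/2$ if it is crossed. Up to a phase, these settings give the identity and SWAP. The qubit travelling along the route then stays in a pure state and undergoes only the Euler rotations on the route.

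Adding $\pi$ to $\theta_\nu$ inserts $\sigma_\nu$, up to a phase. For an entangling angle, $\sigma_\nu=\sigma\otimes\sigma$ commutes with all three entangling rotations. In every case the travelling qubit remains decoupled, and each encounter with $\theta_\nu$ rotates its Bloch vector by $\pi$ about a coordinate axis. This proves the independence claims.

It suffices to make the Bloch vector perpendicular to that axis at the first encounter, parallel to it at a second encounter if there is one, and equal to $+\hat z$ at the end. An Euler triple realizes any rotation, and there are three cases.

- If $\theta_\nu$ is in neither the first nor the last triple, the triples in $J$ meet these requirements one after another.
- If $\theta_\nu$ is in the first triple, use the initial $R_Z$ to bring the vector into the $xz$-plane. Use $R_Y$ to bring it to $\hat x$, and set the next angle to zero. The last triple then steers it to $+\hat z$.
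- If $\theta_\nu$ is in the last triple, use the first triple to make the vector arrive there along $\hat x$. Set both $R_Z$ angles of the last triple to zero, and use its $R_Y$ to turn $\hat x$ into $+\hat z$. ∎

### 3. Proof of Theorem 3

Put $\Delta(\theta)=C_T(\theta)-C_T(\theta+\pi e_\nu)$. This function retains the odd Fourier modes of $C_T$ in $\theta_\nu$ and doubles them. Parseval's identity gives

$$\mathrm{Var}_\theta[\partial_\nu C_T]\ge\tfrac14\mathbb E_\theta\Delta^2,\qquad I_T\ge\tfrac12\mathbb E_{x,\theta}\Delta^2.\tag{S12}$$

*Parts (i) and (iii).* Fix the inputs and the angles outside $J$. Suppose that $|\theta_j-\theta^*_j|\le1/(2N)$ for all $j\in J$. This event has probability at least $(2\pi N)^{-N}$.

Reset to their values at $\theta^*$ only those occurrences of the angles in $J$ that lie on the route. By Lemma 5 the output becomes $1$. There are at most $N$ such occurrences. Changing one rotation angle by $\epsilon$ changes the output by at most $|\epsilon|$, so $C_T(\theta)\ge1/2$. The same argument gives $C_T(\theta+\pi e_\nu)\le-1/2$.

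Thus $\Delta\ge1$ on this event. Averaging over the remaining angles gives $\mathbb E_\theta\Delta^2\ge(2\pi N)^{-N}$. The first inequality in Eq. (S12) proves (i). The second, together with Theorem 1, proves (iii).

*Part (ii).* The block is a product of Pauli rotations. For a Pauli string $P$ on the Storer, we therefore have $PW(\theta)P=W(\theta^P)$, where $\theta^P$ differs from $\theta$ by sign changes. The output at $\theta$ with initial state $P\rho_{h_0}P$ equals the output at $\theta^P$ with initial state $\rho_{h_0}$. These two initial states thus give the same $V_T$. Since $V_T$ is convex in the initial state, averaging over $P$ shows that it is at least its value for the maximally mixed initial state.

Start from that state and average over $x_1,\dots,x_{T-k}$. For every $\theta$, the averaged hidden state at step $T-k$ is maximally mixed. By independence and Jensen's inequality, $V_T$ is at least the data-averaged gradient variance of the $k$-step network with this initial state and the last $k$ inputs.

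For this network, fix the inputs and the angles outside $J$. Then $\Delta$ has degree at most $k$ in each remaining angle, so it has at most $(2k+1)^N$ Fourier coefficients. By Lemma 5 it takes the value $2$. The Cauchy–Schwarz inequality applied to these coefficients (Nikolskii's inequality) gives $\mathbb E_\theta\Delta^2\ge4(2k+1)^{-N}$. Equation (S12) now yields Eq. (14). ∎
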